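# Hiding Planted Subgraphs with Three Eigenvalues from Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schur-Horn relaxation of Candogan and Chandrasekaran locates certain $k$-vertex graphs with few, well-separated eigenvalues inside a random graph on $n$ vertices, and for cliques it reaches $k\asymp\sqrt n$. We study what a small number of eigenvalues guarantees by itself. For $k$ a large power of four, we exhibit strongly regular graphs that remain hidden far above this scale when planted as induced subgraphs of $G(n,1/2)$. Polynomials of degree $o(\log^2k)$ estimate the planted set asymptotically no better than a constant if $k\le n^{3/4-\varepsilon}$, and they cannot detect it if $k\le n^{2/3-\varepsilon}$. Both exponents are optimal, since polynomials of degree four succeed above them for every strongly regular graph. Our graphs are cospectral with one that can be found in polynomial time once $k\ge7\sqrt{n\log n}$. The main step is a bound on signed subgraph counts, proved by counting drawings with many parallel edges in a finite plane.

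## 1 Introduction

The difficulty of finding a pattern in a large network depends on the structure of the pattern. A natural measure of structure is the number of distinct adjacency eigenvalues. Cliques have two, connected strongly regular graphs have three, and almost all graphs have no repeated eigenvalue [18]. In this paper we determine, for low-degree polynomial algorithms, how much harder the problem can become in passing from cliques to strongly regular graphs.

Formally, let $\Gamma$ be a known graph on a set $X$ of $k$ vertices. Choose a uniformly random injection $\varphi:X\to[n]$ and put $V=\varphi(X)$. The observed graph $G$ agrees with $\varphi(\Gamma)$ on $V$, and every other pair is an edge independently with probability $1/2$. *Recovery* is the task of finding $V$. *Detection* is the task of distinguishing $G$ from $G(n,1/2)$.

Cliques of size $C\sqrt n$ can be recovered by spectral methods [2] and by convex programming [3]. Candogan and Chandrasekaran [7] extended the second approach to other graphs with few eigenvalues, with strongly regular graphs as their main examples. Their relaxation depends only on the spectrum of $\Gamma$, and their guarantee requires a large eigengap and a well-conditioned eigenspace. This leaves open whether a better method could drop these requirements and find every strongly regular graph on about $\sqrt n$ vertices.

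### 1.1 Our Contributions

We give a negative answer for low-degree polynomials and identify the correct exponents. Take an affine plane of order $q=2^d$, select $q/2$ of its directions at random, and join two points if they span a selected direction. The result is a strongly regular graph on $k=q^2$ vertices. Theorem 1 shows that, for almost every selection and every fixed $\varepsilon>0$, polynomials of degree $o(\log^2k)$ fail at
$$\text{recovery if } n\ge k^{4/3+\varepsilon},\qquad\text{detection if } n\ge k^{3/2+\varepsilon}.$$
Here failure means that the relevant difference of expectations is negligible compared with the standard deviation.

Two elementary algorithms complement this lower bound. Signed counts of edges, triangles and four-cycles attain both exponents for every strongly regular graph (Proposition 10). Our examples are therefore the hardest in their class, up to factors $k^{o(1)}$ in $n$. Moreover, they share their spectrum with a graph that can be recovered once $k\ge7\sqrt{n\log n}$ (Proposition 11). The Schur-Horn relaxation is the same convex program for these two graphs.

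**Relation to earlier work.** Huleihel [10] and Abram et al. [1] proved low-degree hardness of detection for arbitrary $\Gamma$ when $k\le n^{1/2-\varepsilon}$. The closest result to ours is due to Bogdanov, Jones, Rosen and Zadik [4], who reach $k\le n^{1-\varepsilon}$ for uniformly random $\Gamma$. Like them, we average over the planted graph. Their argument uses its $\binom k2$ independent edges, whereas our graphs are specified by $\sqrt k+1$ signs. Huleihel [11] treats recovery in the different model where the planted copy need not be induced. In the induced model, we know of no earlier lower bound polynomially above $\sqrt n$ for graphs with boundedly many eigenvalues.

The graphs themselves are classical. They are Latin square graphs [12], they correspond to Dillon's partial spread difference sets [8], and the cliques of random graphs of this type were studied by Yip [19]. We use the testing framework surveyed in [13], the estimation framework of Schramm and Wein [15], and the dual certificate method of Sohn and Wein [17].

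**Scope.** Our lower bounds are unconditional statements about polynomials. Such bounds are standard evidence of computational hardness, but they do not exclude all efficient algorithms (see [6]). We prove no lower bound for semidefinite programs.

### 1.2 Paper Outline

Section 2 bounds the signed subgraph counts of our graphs. Section 3 deduces the main theorem, Section 4 gives the algorithms, and Section 5 lists open questions.

**Notation.** Graphs are simple and may have isolated vertices. We write $v(H)$, $e(H)$ and $c(H)$ for the numbers of vertices, edges and components. The all-ones matrix is $J$, the falling factorial is $(n)_v$, and $C$ denotes absolute constants that may change between occurrences. Logarithms are natural and limits are as $k\to\infty$. The number of graphs with $m$ edges on $v$ labeled vertices is at most
$$\frac{(v^2/2)^m}{m!}\le\frac{(v\sqrt m)^{2m}}{(2m)!}\le\exp(v\sqrt m).\tag{1}$$

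## 2 Combinatorial Properties of Latin Square Graphs

We first use exact identities to remove edge cuts of size one or two from the graph being counted. We then treat the remaining graphs geometrically.

### 2.1 Signed Subgraph Counts

Let $q\ge4$ be a power of two, $k=q^2$ and $X=\mathbb F_q^2$. A *direction* is a one-dimensional subspace of $X$. Let $\sigma$ assign $+1$ to $q/2$ of the $q+1$ directions and $-1$ to the others. The graph $\Gamma_\sigma$ joins distinct $x,y$ when the direction of $x-y$ has sign $+1$.

Let $A$ be its adjacency matrix and put $S=2A-J$. With $L_\ell(x,y)=\mathbf 1[x-y\in\ell]$ we have $S=\sum_\ell\sigma(\ell)L_\ell$. The relations $L_\ell^2=qL_\ell$, $L_\ell L_{\ell'}=J$ for $\ell\ne\ell'$, and $\sum_\ell L_\ell=qI+J$ give
$$S^2=kI,\qquad S\mathbf 1=-q\mathbf 1,\qquad S(x,x)=-1.\tag{2}$$
These identities determine the spectrum of $A$. Its eigenvalues are $(k-q)/2$ and $\pm q/2$, so $\Gamma_\sigma$ is strongly regular.

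For a graph $H$, define
$$N(H)=\sum_{x:V(H)\to X\text{ injective}}\ \prod_{ij\in E(H)}S(x_i,x_j),\qquad w(H)=\frac{2v(H)+c(H)}3,$$
with $N=1$ for the graph without vertices. Our goal is to show that $|N(H)|$ is not much larger than $k^{w(H)}$.

For a partition $\pi$ of $V(H)$, form $H/\pi$ by merging each block, deleting loops, and reducing edge multiplicities modulo two. Summing the above product over the maps whose level sets are the blocks of $\pi$ gives $\pm N(H/\pi)$, with a sign independent of $\sigma$. We regard a matching as a partition into pairs and singletons.

**Lemma 1.** *Suppose no block of $\pi$ contains two vertices from the same component of $H$. Suppose that $j$ blocks have size at least two, and that together they meet $c'$ components. Then every unmerged vertex keeps its degree in $H/\pi$, and*
$$3w(H/\pi)\le3w(H)-j-c'.$$

*Proof.* The neighbors of an unmerged vertex lie in distinct blocks, so none of its edges cancels. Every vertex of the $c'$ components therefore remains connected to one of the $j$ merged vertices. Hence $c(H/\pi)\le c(H)-c'+j$. Also $v(H/\pi)\le v(H)-j$. ∎

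### 2.2 Removing Small Cuts

Call $H$ *reduced* if no vertex set has exactly one or two edges leaving it.

**Lemma 2.** *Let $H$ have $v\le M$ vertices. There is an identity $N(H)=\sum_i\lambda_iN(H_i)$, valid for all $\sigma$, in which each $H_i$ is reduced and has no more vertices or edges than $H$, and*
$$\sum_i|\lambda_i|k^{w(H_i)}\le(3M^2)^vk^{w(H)}.$$

*Proof.* We induct on $v$, and may assume that $H$ is not reduced. Let $t\in\{1,2\}$ be the least positive size of a cut, and let $U$ be a smallest set with $t$ leaving edges. By minimality, $U$ is connected, and so is the rest of its component. Deleting the cut edges thus gives a graph $H^\circ$ with $c(H)+1$ components, one of which is $U$.

Let $N'$ be the sum defining $N(H)$, extended to all maps that are injective on $U$ and injective on its complement. Then
$$N(H)=N'-\sum_{\pi\ne\emptyset}\pm N(H/\pi),\tag{3}$$
where $\pi$ ranges over partial matchings between $U$ and its complement. We claim that
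$$N'=(-q)^t\sum_{\pi\text{ containing the cut edges}}\pm N(H^\circ/\pi).\tag{4}$$
The last sum is empty if two cut edges share a vertex.

Suppose the cut edges are $aa'$ and $bb'$, with $a,b\in U$. Let $R(y,z)$ be the part of the sum $N(H[U])$ in which $x_a=y$ and $x_b=z$. Both $R$ and $S$ are invariant under translations of the abelian group $X$, so they commute. Summing over the positions of $U$ therefore gives
$$(SRS)(x_{a'},x_{b'})=kR(x_{a'},x_{b'}),$$
which proves (4) for $t=2$. If the only cut edge is $aa'$, then the part of $N(H[U])$ with $x_a=y$ does not depend on $y$, and (4) follows from $S\mathbf 1=-q\mathbf 1$.

If $\pi$ has $j\ge1$ pairs, Lemma 1 gives
$$3w(H^\circ/\pi)\le3w(H^\circ)-j-2=3w(H)-j-1.$$
In (4) we have $j\ge t$ and $t/2\le(t+1)/3$, so $q^tk^{w(H^\circ/\pi)}\le k^{w(H)}$. In (3), the graph $H/\pi$ differs from $H^\circ/\pi$ in at most two edges. It has at most two more components, so $w(H/\pi)\le w(H)$.

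There are at most $M^{2j}$ matchings with $j$ pairs, and their quotients have $v-j$ vertices. The induction closes because $\sum_{j\ge1}2M^{2j}(3M^2)^{v-j}\le(3M^2)^v$. ∎

### 2.3 Drawings with Parallel Edges

A *drawing* of $H$ is an injection $x:V(H)\to X$. It gives each edge $e=ij$ a nonzero vector $u_e=x_i+x_j$; orientations are unnecessary in characteristic two. A *class* consists of all the edges with a given direction. Let $\operatorname{odd}(x)$ be the number of classes of odd size.

We use the following consequence of Bézout's theorem. If $s$ polynomials in $2r$ variables over $\mathbb F_q$ have degree at most two, then they have at most
$$\binom{2r}s2^sq^{2r-s}\le9^rq^{2r-s}\tag{5}$$
common zeros in $\mathbb F_q^{2r}$ at which their gradients are linearly independent. To see this, choose a nonsingular $s\times s$ minor of the Jacobian and fix the other variables. The remaining system has at most $2^s$ isolated zeros [9, Example 12.3.1].

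**Proposition 3.** *Let $M\ge2$, and let $H$ be reduced with $v\le M$ vertices and at most $M$ edges. For every $j\ge0$, at most $M^{Cv}k^{w(H)}q^{j/2}$ drawings satisfy $\operatorname{odd}(x)\le j$.*

*Proof.* We encode a drawing by gradually revealing relative positions. Given a partition of $V(H)$ into parts, the *shape* of $x$ is the list of differences between vertices in the same part. The drawing is determined by its shape and by the position $z_B\in X$ of the first vertex of each part $B$. An edge is *internal* if it lies within a part, and *crossing* otherwise.

Starting from singletons, we coarsen the partition by *moves*. A move lowers the number of parts by some $r\ge1$. It has a label of $O(r\log M)$ bits, which specifies the mergers, some auxiliary data, and integers $s,t\ge0$. We require three properties.

1. The old partition, old shape and label leave at most $9^rq^{2r-s}$ possibilities for the new shape.
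2. At least $t$ odd classes acquire their first internal edge.
3. $s+t/2\ge2r/3$.

Suppose that every drawing admits a sequence of moves ending with no crossing edges. The final number $p$ of parts is then at most $c(H)$. Moreover $\sum r=v-p$ and $\sum t\le j$. There are at most $M^{Cv}$ label sequences, and each accounts for at most $9^vq^E$ drawings, where
$$E=2p+\sum(2r-s)\le2p+\tfrac43(v-p)+\tfrac j2\le2w(H)+\tfrac j2.$$
This is the desired bound. It remains to construct the moves.

*The first move.* Call four distinct vertices a *parallelogram* if their positions sum to zero. While some parallelogram is not contained in one part, record it and merge the parts it meets. We treat this whole process as one move, omitted if nothing is recorded. If $m$ parallelograms are recorded, then $m\le r\le3m$.

The indicator vectors of the recorded sets are linearly independent over $\mathbb F_2$, hence over $\mathbb F_q$. Indeed, suppose a newly recorded set $Q$ were a sum of earlier ones, and let $B$ be a current part meeting $Q$. Then $Q\cap B$ would also be a sum of earlier ones, so it would have even size and its positions would sum to zero. As $Q\not\subseteq B$, it would consist of two vertices with the same position, which is impossible.

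The recorded equations therefore have $q^{2(v-m)}$ solutions. They are invariant under translating each of the $v-r$ parts, so they allow $q^{2r-2m}$ shapes. Take $s=2m$ and $t=0$.

From now on, a crossing edge $e$ satisfies $u_e\ne u_f$ for every other edge $f$. Otherwise $e$ and $f$ would be disjoint, and their endpoints would form a parallelogram.

*Equations for later moves.* Fix the current shape. Each $u_e$ is then an affine function of the variables $z_B$. A pair of distinct parallel edges $e,f$ gives the equation $\det(u_e,u_f)=0$, of degree at most two. Its differential at the drawing is
$$\sum_B\det(dz_B,\gamma_B),\qquad\gamma_B=\mathbf 1[e\text{ leaves }B]\,u_f+\mathbf 1[f\text{ leaves }B]\,u_e.\tag{6}$$
If $e$ or $f$ leaves $B$, then $\gamma_B$ is a nonzero vector in their common direction. Otherwise $\gamma_B=0$.

Each later label lists $s$ pairs of parallel edges that are internal after the move and whose equations have independent differentials at the drawing. These equations are invariant under translating the new parts. We may therefore fix one variable $z_B$ in each new part without changing their rank. This leaves $2r$ scalar unknowns, which determine the new shape. Thus $s\le2r$, the label has the required length, and (5) gives property 1.

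Suppose there is a crossing edge. We use the first of the following cases that applies, with $t=0$ unless stated otherwise.

*(a) A crossing edge is parallel to an internal edge, or to another edge between the same two parts.* Merge its two parts and list this pair. By (6), we may take $r=s=1$.

If (a) does not apply, then every class with a crossing edge consists entirely of crossing edges and forms a simple graph on the parts. Call these the crossing classes.

*(b) A crossing class has at least three edges.* Suppose it contains three edges $e,f,g$ forming a forest on the parts. Merge along them and list $(e,f)$ and $(e,g)$. The vectors $u_e,u_f,u_g$ can be varied independently, so the two differentials are independent. Here $r=3$ and $s=2$. If there is no such forest, the class is exactly a triangle. Merge its three parts and list one pair, so that $r=2$ and $s=t=1$.

In the remaining cases, every crossing class has one or two edges. Each class with two edges gives one equation.

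*(c) The differentials of these equations are dependent.* Take a minimal dependent set of $s+1$ equations, and suppose their edges touch $b$ parts. At each of these parts, (6) gives a vanishing linear combination of nonzero vectors in distinct directions, with nonzero coefficients. So each of the $b$ parts is touched by at least three equations. Each equation touches at most four parts, and hence
$$s\ge\max\{2,\ 3b/4-1\}\ge\tfrac23(b-1).$$
For the last inequality, use the first term when $b\le4$ and the second when $b\ge4$. Merge all $b$ parts, so that $r=b-1$, and list any $s$ of the equations.

*(d) The differentials are independent.* Merge all $b$ parts touched by crossing edges and list all $s$ equations. Let $t$ be the number of crossing classes with one edge. There are $2s+t$ crossing edges. Since $H$ is reduced, at least three of them leave each of the $b$ parts. Thus $s+t/2\ge3b/4\ge\frac23(b-1)$.

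A move is therefore available as long as a crossing edge remains. ∎

### 2.4 Counts for a Typical Choice of Directions

From here on, let $M=\lceil\log^3k\rceil$.

**Proposition 4.** *There is an absolute constant $C_0\ge3$ such that a uniformly random $\sigma$ has the following property with probability $1-o(1)$. Every graph $H$ with at most $M$ vertices and $M$ edges satisfies*
$$|N(H)|\le\Big(M^{C_0}\exp\sqrt{e(H)}\Big)^{v(H)}k^{w(H)}.$$

*Proof.* Take $k$ large enough that $4M\le q$. Let $\mu_j$ be the expected product of the signs of $j$ distinct directions, so $\mu_0=1$ and $\mu_1=-1/(q+1)$. Multiplying this product by $\sum_\ell\sigma(\ell)=-1$ gives
$$-\mu_j=j\mu_{j-1}+(q+1-j)\mu_{j+1}.$$
By induction, $|\mu_j|\le(4M/q)^{j/2}$ for $j\le2M$.

Let $H$ be reduced, with $v\le2M$ vertices and at most $2M$ edges. We have $\mathbb E_\sigma N(H)=\sum_x\mu_{\operatorname{odd}(x)}$. Drawings with $\operatorname{odd}(x)>4v$ contribute at most $q^{2v}(4M/q)^{2v}=(4M)^{2v}$ in absolute value. Applying Proposition 3, with $2M$ in place of $M$, to the other drawings gives
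$$|\mathbb E_\sigma N(H)|\le M^{Cv}k^{w(H)}.$$
By Lemma 2, the same holds with a larger $C$ when $H$ is not reduced.

Now let $H$ have $v\le M$ vertices and at most $M$ edges. Then
$$N(H)^2=\sum_\pi\pm N\big((H\sqcup H)/\pi\big),$$
where $\pi$ ranges over the at most $(v+1)^v$ partial matchings between the two copies. By Lemma 1, each quotient has $w\le2w(H)$. Hence $\mathbb E_\sigma N(H)^2\le M^{Cv}k^{2w(H)}$. By Markov's inequality and (1), the probability that some $H$ violates the claimed bound is at most $(M+1)\sum_{v\ge1}M^{(C-2C_0)v}$. This is $o(1)$ for large $C_0$. ∎

Call $\sigma$ *good* if it has this property. For $1\le D=o(\log^2k)$, put $K=M^{C_0}\exp\sqrt D$, so that $3M^2\le K=k^{o(1)}$. For good $\sigma$ and large $k$,
$$|N(H)|\le K^{v(H)}k^{w(H)}\qquad\text{whenever }e(H)\le D\text{ and }v(H)\le2D+1.\tag{7}$$

## 3 Hiding Subgraphs in Erdős-Rényi Random Graphs

Encode edges by $G_{ij}=1$ and non-edges by $G_{ij}=-1$. For a set $\alpha$ of pairs in $[n]$, write $G^\alpha=\prod_{ij\in\alpha}G_{ij}$, and view $\alpha$ as a graph without isolated vertices. Expectation in the planted model is denoted by $\mathbb E$. The subscripts $1$ and $0$ denote conditioning on $1\in V$ and on $1\notin V$, and the subscript "null" refers to $G(n,1/2)$.

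The monomial $G^\alpha$ has conditional mean zero given $\varphi$ unless all its vertices lie in $V$. Therefore
$$\mathbb EG^\alpha=N(\alpha)/(n)_{v(\alpha)}.\tag{8}$$

### 3.1 A Sufficient Condition for Hardness of Recovery

Detection is easy in part of the range we wish to cover, so we compare $\mathbb E_1$ directly with $\mathbb E_0$. Following the strategy of [17], we build a certificate from orthogonal functions that may depend on the hidden set.

Let $U(\alpha)$ be the set of vertices of $\alpha$ other than $1$, and put $\nu(\alpha)=|U(\alpha)|$. Let $\alpha^\bullet$ be the graph with edge set $\alpha$ on $U(\alpha)\cup\{1\}$. Write $\beta\preceq\alpha$ if $\beta^\bullet$ is a union of components of $\alpha^\bullet$. Define numbers $\kappa(\alpha)$ recursively by
$$\frac{N(\alpha^\bullet)}k=\sum_{\beta\preceq\alpha}\kappa(\beta)N(\alpha\setminus\beta).\tag{9}$$
In particular, $\kappa(\emptyset)=1$.

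**Lemma 5.** *If $n\ge2k+2D$, then every polynomial $f(G)$ of degree at most $D$ satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\sum_{1\le|\beta|\le D}\frac{2^{\nu(\beta)}\kappa(\beta)^2}{\big((n-1)_{\nu(\beta)}\big)^2}.$$

*Proof.* For $|\beta|\le D$, set
$$\psi_\beta=G^\beta\,\frac{\mathbf 1[V\cap U(\beta)=\emptyset]}{\mathbb P_0(V\cap U(\beta)=\emptyset)}.$$
Under $\mathbb P_0$, every edge of $\beta$ is a noise edge whenever the indicator is nonzero. Thus the $\psi_\beta$ are orthogonal. We have $\psi_\emptyset=1$, and the assumption on $n$ gives $\mathbb E_0\psi_\beta^2\le2^{\nu(\beta)}$.

The quantity $\mathbb E_0[\psi_\beta G^\alpha]$ is the mean of $G^{\alpha\triangle\beta}$ given that $V$ avoids $U(\beta)\cup\{1\}$. It vanishes if an edge of $\alpha\triangle\beta$ meets this set, which happens unless $\beta\preceq\alpha$. When $\beta\preceq\alpha$, formula (8) on the remaining vertices gives
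$$\mathbb E_0[\psi_\beta G^\alpha]=\frac{N(\alpha\setminus\beta)}{(n-1-\nu(\beta))_{\nu(\alpha)-\nu(\beta)}}.$$
Put $\psi=\sum_{|\beta|\le D}\kappa(\beta)\psi_\beta/(n-1)_{\nu(\beta)}$. For $|\alpha|\le D$, equation (9) yields
$$\mathbb E_0[\psi G^\alpha]=\frac{N(\alpha^\bullet)}{k\,(n-1)_{\nu(\alpha)}}=\mathbb E_1G^\alpha.$$
Hence $\mathbb E_1f-\mathbb E_0f=\operatorname{Cov}_0(\psi,f)$. The claim follows from the Cauchy-Schwarz inequality and orthogonality. ∎

### 3.2 Bounds on the Coefficients

The bound (7) contains a factor $k^{1/3}$ for each component. The recursion (9) cancels these factors for the components not containing vertex $1$. The mechanism is the one familiar from cluster expansions [16].

**Lemma 6.** *If (7) holds and $|\alpha|\le D$, then $|\kappa(\alpha)|\le(3M^2K)^{\nu+1}k^{2\nu/3}$, where $\nu=\nu(\alpha)$.*

*Proof.* Let $H_0,H_1,\dots,H_m$ be the components of $\alpha^\bullet$, with $1\in H_0$. Let $x=(x^0,\dots,x^m)$ consist of a drawing of each component; different images may overlap. We work in the algebra $\mathbb R[t_1,\dots,t_m]/(t_1^2,\dots,t_m^2)$ and write $t^I=\prod_{i\in I}t_i$.

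Let $Z_x$ be the sum of $t^I$ over those $I\subseteq[m]$ for which the images of $x^i$, $i\in I$, are pairwise disjoint. Define $Z'_x$ in the same way, requiring also that these images avoid the image of $x^0$. Both have constant term one. Let $h_x(I)$ be the coefficient of $t^I$ in $Z'_x/Z_x$. It depends only on which of the images indexed by $I\cup\{0\}$ intersect.

Take the coefficient of $t^I$ in $Z'_x=(Z'_x/Z_x)Z_x$, multiply by the edge signs of the components indexed by $I\cup\{0\}$, and sum over their drawings. The resulting equations are the recursion (9), whose solution is unique. Therefore
$$k\,\kappa(\alpha)=\sum_xh_x([m])\prod_{ij\in\alpha}S(x_i,x_j).\tag{10}$$
The same coefficient identity gives $|h_x(I)|\le1+\sum_{I'\subsetneq I}|h_x(I')|$. By induction $|h_x(I)|\le(3m)^{|I|}$, because $1+(3m+1)^i-(3m)^i\le(3m)^i$ for $1\le i\le m$.

If $m=0$, the lemma follows from (7), since $w(\alpha^\bullet)=1+2\nu/3$. Let $m\ge1$, and consider the intersection graph of the $m+1$ images. Suppose a nonempty set of indices is not connected to $0$ in this graph. The variables of that set contribute the same factor to $Z_x$ and $Z'_x$. They cancel in the ratio, so $h_x([m])=0$.

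Now group (10) by the partition $\pi$ into level sets of $x$. There are at most $M^{\nu+1}$ such partitions. In each nonzero term, all $m+1$ components contain a merged vertex, so Lemma 1 gives $3w(\alpha^\bullet/\pi)\le2(\nu+1)-1$. By (7), each group contributes at most $(3M)^{\nu+1}K^{\nu+1}k^{1+2\nu/3}$. ∎

For detection we need a separate bound that treats very small components exactly.

**Lemma 7.** *Suppose (7) holds. If $H$ has at most $D$ edges and $v\le2D$ vertices, of which $i$ are isolated, then $|N(H)|\le K^vk^{(3v+i)/4}$.*

*Proof.* If no component has two or three vertices, then $w(H)\le(3v+i)/4$ and (7) applies. Otherwise write $H=F\sqcup H'$, where $F$ is an edge, a two-edge path or a triangle. By (2), $N(F)$ equals $k(1-q)$, $2k(1-q)$ or $2k(k-1)$, respectively. In each case $|N(F)|\le2k^{3v(F)/4}$. We have
$$N(H)=N(F)N(H')-\sum_{\pi\ne\emptyset}\pm N(H/\pi),$$
where $\pi$ ranges over partial matchings between $F$ and $H'$. A matching with $j$ pairs leaves $v-j$ vertices, of which at most $i+j$ are isolated by Lemma 1. Induction on $v$ bounds $|N(H)|/k^{(3v+i)/4}$ by $2K^{v-2}+\sum_{j\ge1}M^{2j}K^{v-j}\le K^v$. ∎

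### 3.3 Main Result

**Theorem 1.** *Let $k\to\infty$ through powers of four. Plant $\Gamma_\sigma$ as an induced subgraph of $G(n,1/2)$, where $\sigma$ is good, as all but a fraction $o(1)$ of the choices are. Fix $\varepsilon>0$ and let $D=o(\log^2k)$. The following hold uniformly over polynomials $f(G)$ of degree at most $D$, which may depend on $\sigma$.*

1. *(Recovery.) If $n\ge k^{4/3+\varepsilon}$, then*
$$(\mathbb E_1f-\mathbb E_0f)^2\le k^{-\varepsilon+o(1)}\operatorname{Var}_0(f).$$
*Consequently $\mathbb E(f-\mathbf 1[1\in V])^2\ge(1-o(1))\frac kn(1-\frac kn)$, which is asymptotically the error of the best constant estimator.*
2. *(Detection.) If $n\ge k^{3/2+\varepsilon}$, then*
$$(\mathbb Ef-\mathbb E_{\rm null}f)^2\le k^{-\varepsilon+o(1)}\operatorname{Var}_{\rm null}(f).$$

*Proof.* By (1), at most $(n-1)_\nu D\exp((\nu+1)\sqrt D)$ sets $\beta$ have $1\le|\beta|\le D$ and $\nu(\beta)=\nu$. For $1\le\nu\le2D$ we have $(n-1)_\nu\ge(n/2)^\nu$ and $\nu+1\le2\nu$. By Lemma 6, the sum in Lemma 5 is therefore at most
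$$\sum_{\nu\ge1}\left(\frac{4D\exp(2\sqrt D)\,(3M^2K)^4\,k^{4/3}}n\right)^\nu\le k^{-\varepsilon+o(1)}.$$
This proves the first inequality.

Put $\delta=k/n$. The covariance of $f$ with $\mathbf 1[1\in V]$ is $\delta(1-\delta)(\mathbb E_1f-\mathbb E_0f)$, and $\operatorname{Var}(f)\ge(1-\delta)\operatorname{Var}_0(f)$. Their squared correlation is thus $o(\delta)$, which gives the bound on the mean squared error.

For detection, the monomials $G^\alpha$ are orthonormal under the null distribution. By the Cauchy-Schwarz inequality, it suffices to bound $\sum_{1\le|\alpha|\le D}(\mathbb EG^\alpha)^2$. By (1), (8) and Lemma 7, this sum is at most
$$\sum_{v\ge2}\left(\frac{2D\exp(\sqrt D)\,K^2k^{3/2}}n\right)^v\le k^{-\varepsilon+o(1)}.\qquad∎$$

**Remark 8.** Lemma 5 and identity (10) hold for every planted graph, and (10) gives $|\kappa(\alpha)|\le(3Dk)^{\nu(\alpha)}$. So the conclusion of part 1 holds for every $\Gamma$ when $n\ge k^{2+\varepsilon}$.

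**Remark 9.** The obstruction is not statistical. If $\log n=o(k)$, then with probability $1-o(1)$ the set $V$ is the only one inducing $\Gamma_\sigma$. Indeed, an embedding whose image $V'$ has $t\ge1$ vertices outside $V$ prescribes at least $t(k-1)/2$ noise signs. It thus suffices to show that $2^{o(tk)}$ such embeddings are consistent with $G[V]$.

For $t\ge k/4$, use the bound $n^k$. For $t<k/4$, note that two rows of $S$ differ in $k/2$ places. Random sampling then gives $O(\log k)$ vertices of $V\cap V'$ whose adjacencies distinguish all the other vertices of $V$. The embedding is determined by $V'$ and by the preimages of these vertices and of $V'\setminus V$. This leaves at most $(nk^2)^tk^{O(\log k)}$ choices.

## 4 Matching Algorithms

### 4.1 Every Strongly Regular Graph

Signed cycle counts are standard test statistics; see [5]. The three-eigenvalue condition forces one of the shortest of them, or the signed degree, to be large.

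**Proposition 10.** *Fix $\varepsilon>0$, and plant any strongly regular graph on $k$ vertices in $G(n,1/2)$. Thresholding polynomials of degree at most four recovers $V$ exactly if $n\le k^{4/3-\varepsilon}$, and detects the planted graph if $n\le k^{3/2-\varepsilon}$. In both cases the error probability is $o(1)$.*

*Proof.* Let $T=2A-J+I$, which has zero diagonal, and let $\rho$ be its common row sum. By strong regularity, each $T^j$ has a constant diagonal entry $m_j$, and $T^2=(k-1)I+\xi T+\eta(J-I)$ for some $\xi,\eta$. The signed counts of edges, oriented triangles and oriented four-cycles through a vertex of $\Gamma$ are
$$\tau_1=\rho,\qquad\tau_2=m_3,\qquad\tau_3=m_4-(k-1)(2k-3).$$
We choose $h\in\{1,2,3\}$ with $|\tau_h|\ge k^{2h/3}/2$. Take $h=1$ if $|\rho|\ge k^{2/3}$, and otherwise take $h=2$ if $|m_3|\ge k^{3/2}/2$. Suppose neither holds. The formula for $T^2$ gives
$$\begin{pmatrix}k-1&\rho\\\rho&k-1\end{pmatrix}\binom\xi\eta=\binom{m_3}{\rho^2-k+1},\qquad m_4=(k-1)^2+\xi m_3+\eta(\rho^2-k+1).$$
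Consequently
$$m_4\le(k-1)^2+\frac{k^3/4+k^{8/3}}{k-1-k^{2/3}}=\left(\tfrac54+o(1)\right)k^2,$$
and we take $h=3$.

Let $Y_i$ be the corresponding signed count through vertex $i$ in $G$. Given $\varphi$, its mean is $\tau_h\mathbf 1[i\in V]$. We claim that $Y_i$ and $\sum_iY_i$ have conditional variances $O(n^h)$ and $O(n^{h+1})$.

Expand both in the independent noise signs, and consider an edge or cycle with a vertex outside $V$. Its noise edges cover all its vertices, unless it is a four-cycle with exactly one vertex outside $V$. Apart from this exception, each nonconstant monomial arises $O(1)$ times, which gives the claimed orders.

The exceptional monomials occur only for $h=3$, and have the form $G_{uy}G_{uz}$ with $u\notin V$ and $y,z\in V$. Identify $V$ with $X$. The coefficient in $Y_i$ is $2T^2(y,z)$ if $i\in\{u,y,z\}$, and is at most $2$ in absolute value otherwise. In $\sum_iY_i$ it is $8T^2(y,z)$. Since $\sum_zT^2(y,z)^2=m_4=O(k^2)$, these monomials contribute $O(nk^2)$ and $O(nk^3)$ to the two variances. This proves the claim.

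If $n\le k^{4/3-\varepsilon}$, then $|\tau_h|$ exceeds the standard deviation of $Y_i$ by a factor $\Omega(k^{\varepsilon/2})$. A polynomial $g$ of degree at most four in independent uniform signs satisfies $\mathbb Eg^{2m}\le(2m-1)^{4m}(\mathbb Eg^2)^m$ [14, Theorem 9.21]. Markov's inequality with a large constant $m$ and a union bound show that $V=\{i:Y_i/\tau_h>1/2\}$ with probability $1-o(1)$.

If $n\le k^{3/2-\varepsilon}$, then $k|\tau_h|/n^{(h+1)/2}\ge k^\varepsilon/2$, because $h\le3$. Under the null distribution, $\sum_iY_i$ has mean zero and variance $O(n^{h+1})$. Chebyshev's inequality completes the proof. ∎

These mean and variance bounds also show that neither exponent in Theorem 1 can be lowered, whichever strongly regular graphs are planted.

### 4.2 A Cospectral Graph That Is Easy to Find

Write $q=2^d$, and let $Q(x)=\sum_{i=1}^dx_ix_{d+i}$ on $\mathbb F_2^{2d}$. Let $\Lambda$ join $x$ and $y$ when $Q(x+y)=1$. This is the complement of an affine polar graph.

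**Proposition 11.** *The graph $\Lambda$ is cospectral with every $\Gamma_\sigma$. If it is planted in $G(n,1/2)$ and $k\ge7\sqrt{n\log n}$, then $V$ can be recovered in polynomial time with probability $1-o(1)$.*

*Proof.* We have $\sum_y(-1)^{Q(y)}=q$. For $x\ne x'$, the function $y\mapsto Q(x+y)+Q(x'+y)$ is affine and nonconstant. Hence the matrix $-(-1)^{Q(x+y)}$ satisfies (2), which proves cospectrality.

For each four-element set $B\subseteq[n]$, compute $W_B=\sum_{y\notin B}\prod_{i\in B}G_{iy}$. Put $\theta=\sqrt{10n\log n}$. Given $\varphi$, the terms of $W_B$ that contain a noise edge are independent uniform signs. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ their sum is at most $\theta$ in absolute value for every $B$. In particular, $|W_B|\le\theta$ whenever $B\not\subseteq V$.

If $x_1+\dots+x_4=0$, then $\sum_iQ(x_i+y)$ does not depend on $y$. So $|W_B|\ge k-4-\theta>\theta$ whenever $B$ is the image of four distinct points with sum zero. These sets cover $V$. Hence $V$ is the union of the sets $B$ with $|W_B|>\theta$. ∎

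## 5 Discussion

For low-degree polynomials in $G(n,1/2)$, the worst-case recovery scale for strongly regular graphs is $n^{3/4}$ and the worst-case detection scale is $n^{2/3}$. An extension of the planted clique guarantee within this class of algorithms must therefore use more than the number of eigenvalues. Several questions remain.

**More eigenvalues.** Can graphs with $O_\varepsilon(1)$ distinct eigenvalues stay hidden at $k=n^{1-\varepsilon}$, as random graphs do [4]? This would require cancelling the four-cycle count, which is of order $k^3$ in our examples.

**Explicit graphs and other densities.** We do not know an explicit good $\sigma$. Our proof also uses the density $1/2$, since the saving from odd classes comes from the near balance of the signs.

**Convex relaxations.** It would be interesting to prove a sum-of-squares lower bound for $\Gamma_\sigma$ above $\sqrt n$. Such a bound would directly limit semidefinite strengthenings of the approach of [7].
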